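\documentclass[12pt]{article}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\head}[1]{\bigskip\noindent\underline{#1}\bigskip}

\begin{document}

\title{The order of the critical dimension in the\\ randomized Dvoretzky theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For every norm on $\R^n$ and every $\eps>0$ we characterize, up to a universal constant factor, the dimension at which a standard Gaussian matrix stops being a $(1\pm\eps)$ embedding of Euclidean space. It is the critical exponent of a Gaussian Hausdorff content of one super-level set of the norm. For $1$-symmetric norms we express this exponent, up to constant factors and an additive term $\ln n$, by a deterministic extremal problem for the vector of normal quantiles. For Lorentz and Orlicz--Lorentz norms the additive term is replaced by $1$. For Lorentz norms with power weights and $\eps<1$ we give the answer in closed form, with constants depending on the two exponents.
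\end{abstract}

\section{Introduction}

\noindent\underline{The starting point}

\bigskip

Let $\|\cdot\|$ be a norm on $\R^n$, let $X$ have the standard Gaussian distribution $\gamma_n$, and let $M$ be the median of $\|X\|$. Let $G$ be an $n\times k$ matrix with independent $N(0,1)$ entries. In its Gaussian form, the randomized Dvoretzky theorem is about the event
\begin{equation}\label{event}
(1-\eps)M<\|Gx\|<(1+\eps)M\qquad\text{for all }x\in S^{k-1}.
\end{equation}
We write $k(\eps)$ for the least $k\geq1$ at which this event has probability at most $1/2$.

Let $b$ be the maximum of $\|\cdot\|$ on $S^{n-1}$. Milman's theorem \cite{Mi}, as refined by Gordon \cite{Go} and Schechtman \cite{S1}, gives $k(\eps)\geq c(\eps M/b)^2$. For distortions of constant order, $(M/b)^2$ is the correct dimension \cite{MS}. For small $\eps$ the ratio $M/b$ no longer determines the answer.

\head{Earlier estimates for small $\eps$}

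Schechtman \cite{S2} and Tikhomirov \cite{T1} found the dimension $\eps\ln n/\ln(1/\eps)$ for the cube. The spaces $\ell_p^n$ were studied by Paouris, Valettas and Zinn \cite{PVZ} and by Lytova and Tikhomirov \cite{LT}. There are also estimates for unconditional norms in the $\ell$-position \cite{T2}, and for general norms in terms of the variance of $\|X\|$ \cite{PV1}.

The present work grew out of two papers of Fresen \cite{F1,F2}, which give lower bounds on $k(\eps)$ for the Lorentz norms
\[
|y|_{\omega,p}=\Big(\sum_{i=1}^n\omega_i(y_i^*)^p\Big)^{1/p}.
\]
Here $y^*$ is the non-increasing rearrangement of $(|y_i|)_1^n$, and $\omega$ is a non-increasing weight. Their principal example is $\omega_i=i^{-r}$, for which the norm is written $|\cdot|_{r,p}$.

\head{The goal of this paper}

We want the order of $k(\eps)$ for each individual norm. Let $B$ be the open Euclidean unit ball. For $A\subseteq\R^n$ and $d\geq1$ put
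\begin{gather*}
\HH_d(A)=\inf\Big\{\sum_{j\geq1}2^{jd}\,\gamma_n\big(A_j+2^{-j}\sqrt d\,B\big):A\subseteq\bigcup_{j\geq1}A_j\Big\},\\
\kappa(A)=\inf\{d\geq1:\HH_d(A)\geq1\}.
\end{gather*}
Some of the $A_j$ may be empty. One can think of $\HH_d(A)$ as the cost of a union bound in which different parts of $A$ are handled by nets of different mesh. Our main result, Theorem \ref{main}, says first that the best such union bound is always sharp: for every norm and every $\eps>0$,
\begin{equation}\label{intro1}
k(\eps)\approx\kappa\big(\{y:\|y\|\geq(1+\eps)M\}\big),
\end{equation}
where $\approx$ denotes equality up to universal constant factors. In particular, the upper inequality in (\ref{event}) alone determines the order of $k(\eps)$. We also obtain $k(t\eps)\leq Ct^2k(\eps)$ for $t\geq1$, and a converse to the concentration argument, valid for all $\eps$:
\[
k(\eps)\leq C\ln\frac1{\PP\{\|X\|\geq(1+\eps)M\}}.
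\]

The right side of (\ref{intro1}) still involves an optimization over covers. We carry it out for $1$-symmetric norms, meaning norms invariant under permutations and sign changes of the coordinates. Let $n\geq3$. Define $m_i\geq0$ by $\PP\{|X_1|>m_i\}=i/n$, put $L_i=\ln(en/i)$, and set
\begin{gather*}
J_\lambda(h)=\sum_{i=1}^n\min\big\{\lambda h_i^2,\ L_ih_i^2,\ h_i^2+\sqrt{L_i}\,|h_i|\big\},\qquad
J(h)=\sup_{\lambda\geq1}\frac{J_\lambda(h)}{\ln(e\lambda)},\\
D(\eps)=\inf\big\{J(h):h\in[0,\infty)^n,\ \|m+h\|\geq(1+\eps)\|m\|\big\}.
\end{gather*}
The functional $J$ does not depend on the norm. We prove that
\[
k(\eps)+\ln n\approx D(\eps)+\ln n
\]
for all $1$-symmetric norms, and that $k(\eps)\approx1+D(\eps)$ for all Orlicz--Lorentz norms. The latter class contains every $|\cdot|_{\omega,p}$ and every $\ell_p^n$, $1\leq p\leq\infty$, and the constants depend on neither $\omega$ nor $p$. We do not decide whether the term $\ln n$ is needed in general.

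Corollary \ref{power} gives closed formulas for $|\cdot|_{r,p}$ and $0<\eps<1$, with constants depending on $r$ and $p$. Fresen's bounds turn out to have the correct order for $r<1/2$, including on the line $p=2-2r$ singled out in \cite{F1}. For $1/2\leq r\leq1$ they lose unbounded factors when $\eps$ is small. For example, the norm $\sum i^{-1/2}y_i^*$ has
\[
k(\eps)\approx1+\frac{\eps^2n}{(\ln\ln n)^2+\ln(1+\eps^2n)}\qquad(0<\eps<1).
\]

\head{Methods and relationship to other work}

Behind (\ref{intro1}) is Lemma \ref{hit}: the set $GS^{k-1}$ starts to meet an arbitrary non-empty closed set $A$ when $k\approx\kappa(A)$. One direction combines the rotation argument of Maurey and Pisier \cite{Pi} with chaining, as in \cite{S1}. The other follows the pattern of Frostman's lemma and the energy method \cite{Mat}, with Wang's Harnack inequality \cite{Wa} used to remove the dependence on $n$. The second moment gives only an exponentially small hitting probability, which we amplify using inequalities of Borell \cite{Bo} and Neeman \cite{Ne}. Hypercontractivity was applied earlier to random sections of arbitrary sets by Klartag and Regev \cite{KR}.

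To compare the two inequalities in (\ref{event}) we reverse the sign of F\"ollmer's drift \cite{Fo,Le}. The principle that lower deviations of a norm are the harder ones to produce appears for isomorphic sections in \cite{KV}, and for a single Gaussian vector in \cite{PV2}. Mourtada \cite{Mo} has recently characterized small ball probabilities and the radii of random sections up to constant factors in the radius, a different regime from ours. The polynomial bound of Klartag and Moshe \cite{KM} uses a distribution on subspaces adapted to the body, so it addresses a different question.

For symmetric norms we use R\'enyi's representation of order statistics, as do \cite{BT,F2}. Bounds on the rearranged coordinates of $Gx$ that are uniform in $x$ were obtained by Bartl and Mendelson \cite{BM1,BM2}, for general sets of directions. For the whole sphere, Lemma \ref{uniform} gives a bound of this kind in terms of $J$, and Lemma \ref{construct} gives its converse.

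\section{Notation and quoted inequalities}

Throughout, $C$ and $c$ are positive universal constants whose values may change, and $a\lesssim a'$ means $a\leq Ca'$. The Euclidean norm is $|\cdot|$, and $\|F\|_p=(\E|F|^p)^{1/p}$, where functions on $\R^n$ are integrated against $\gamma_n$. Scalar functions and inequalities are applied to vectors coordinatewise. We take $X$ independent of $G$ and write
\[
\pi_k(A)=\PP\{Gx\in A\text{ for some }x\in S^{k-1}\},
\]
which is non-decreasing in $k$.

The set function $\HH_d$ is monotone and subadditive. For $s\geq0$, and for Borel $A$ in the second inequality,
\begin{equation}\label{Hbasic}
\HH_{d+s}(A)\geq2^s\HH_d(A),\qquad\HH_d(A)\geq2^d\gamma_n(A).
\end{equation}
The number $\kappa(A)$ is finite for $A\neq\emptyset$, and it does not increase when $A$ is enlarged.

For $0\leq\rho<1$ let $T_\rho F(y)=\E F(\rho y+\sqrt{1-\rho^2}X)$. If $Y$ has law $\mu$ and is independent of $X$, then $T_\rho\mu$ denotes the density of $\rho Y+\sqrt{1-\rho^2}X$ with respect to $\gamma_n$. Thus $\int T_\rho F\,d\mu=\int F\,T_\rho\mu\,d\gamma_n$ and $T_\rho T_{\rho'}=T_{\rho\rho'}$, and $\|T_\rho\mu\|_2$ is non-decreasing in $\rho$.

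We use the following known results.

\medskip

\noindent\textbf{(B)} (Borell \cite{Bo}.) If $F\geq0$, $q<p<1$ and $\rho^2\leq(1-p)/(1-q)$, then $\|T_\rho F\|_q\geq\|F\|_p$.

\medskip

\noindent\textbf{(N)} (Neeman \cite[Theorem 1.4]{Ne}.) Let $x_1,\dots,x_l\in S^{k-1}$ have pairwise non-negative inner products. If $U\subseteq\R^n$ is a Borel set and $H$ is a half-space with $\gamma_n(H)\geq\gamma_n(U)$, then
\[
\PP\{Gx_i\in U\text{ for all }i\}\leq\PP\{Gx_i\in H\text{ for all }i\}.
\]

\noindent\textbf{(T)} (Talagrand \cite{Ta}, in the form given by Maurey \cite{Mau}.) Let $\xi$ be the measure with density $2^{-n}\exp(-\sum|y_i|)$, and let $B_p^n$ be the unit ball of $\ell_p^n$. For Borel $S$ and $t>0$,
\[
\xi\big(S+6\sqrt t\,B_2^n+9tB_1^n\big)\geq1-e^{-t}/\xi(S).
\]

We also use Hardy's inequality: the map $(a_l)\mapsto(\sum_{l\geq i}a_l/l)_i$ has norm at most $2$ on $\ell_2$.

\section{Lemmas}

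The first five lemmas concern arbitrary sets.

\begin{lemma}\label{onescale}
For every closed $A\subseteq\R^n$, $\theta>0$ and $k\geq1$,
\[
\pi_k(A)\leq\big[C(1+\sqrt k/\theta)\big]^{2k}\gamma_n(A+\theta B)\qquad\text{and}\qquad\pi_k(A)\leq\HH_{Ck}(A).
\]
\end{lemma}

\begin{proof}
The first bound is trivial for $k=1$, so let $k\geq2$. Put
\[
f=(1-\mathrm{dist}(\cdot,A)/\theta)_+,\qquad a=\gamma_n(A+\theta B)^{1/(2k)}.
\]
Then $\|f(Gx)\|_{2k}\leq a$ for $x\in S^{k-1}$, and $|\nabla f|\leq\theta^{-1}1_{A+\theta B}$ almost everywhere. Along a unit speed geodesic $x(t)$ of the sphere, $Gx(t)$ and $Gx'(t)$ are independent standard normal vectors. Integrating the derivative of $f(Gx(t))$ therefore gives
\[
\|f(Gx)-f(Gy)\|_{2k}\lesssim\sqrt k\,\theta^{-1}a\,|x-y|.
\]
For $l\geq0$ take a $2^{-l}$-net of the sphere with at most $(3\cdot2^l)^k$ points, and for $l\geq1$ link each of its points to a nearest point of the previous net. The $L_{2k}$ norm of a maximum of $N$ variables is at most $N^{1/(2k)}$ times their largest $L_{2k}$ norm. Hence
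\[
\Big\|\sup_xf(Gx)\Big\|_{2k}\lesssim a+\sum_{l\geq1}2^{l/2}2^{-l}\sqrt k\,\theta^{-1}a\lesssim(1+\sqrt k/\theta)a.
\]
Since $f=1$ on $A$, Markov's inequality gives the first bound. For the second, apply the first to the closure of each $A_j$ with $\theta=2^{-j}\sqrt{Ck}$, and sum over $j$.
\end{proof}

\begin{lemma}\label{mass}
Let $d\geq1$, and let $Y,Y_1,Y_2,\dots$ be random vectors such that
\[
\PP\{Y_j\in U\}\leq2^{jd}\gamma_n(U)^{1/2}
\]
for all $j$ and all Borel $U$. Suppose that on an event of probability at least $1/4$ we have $Y\in A$ and $|Y-Y_j|\leq2^{-j}\sqrt d$ for all $j$. Then $\kappa(A)\leq8d$.
\end{lemma}

\begin{proof}
Given a cover $(A_j)$ of $A$, let $g_j=\gamma_n(A_j+2^{-j}\sqrt{8d}\,B)$. On the event in question, some $Y_j$ lies in $A_j+2^{-j}\sqrt{8d}\,B$. So
\[
\frac1{16}\leq\Big(\sum_j2^{jd}g_j^{1/2}\Big)^2\leq\sum_j2^{-6jd}\sum_j2^{8jd}g_j\leq\frac1{63}\sum_j2^{8jd}g_j,
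\]
and $\HH_{8d}(A)\geq1$.
\end{proof}

\begin{lemma}\label{energy}
Every non-empty closed set $A$ carries a compactly supported probability measure $\mu$ such that
\[
\|T_{\sqrt\rho}\,\mu\|_2^2\leq\Big(\frac4{1-\rho}\Big)^{8\kappa(A)}\qquad(0\leq\rho<1).
\]
\end{lemma}

\begin{proof}
Let $d=2\kappa(A)$, so that $\HH_d(A)\geq1$. Using only $j=1$ in the definition, we see that $\HH_d(\{|y|>R\})\to0$ as $R\to\infty$. So there is a compact $K\subseteq A$ with $\HH_d(K)\geq1/2$.

Let $\rho_j=\sqrt{1-4^{-j}}$. Let $\mathcal F\subset C(K)$ be the convex set of all finite sums $\sum_{j\geq1}T_{\rho_j}F_j$ with $F_j\geq0$ and $\|F_j\|_2\leq2^{-4jd}$. We claim that no member of $\mathcal F$ exceeds $1$ everywhere on $K$.

If one did, the sets $A_j=\{T_{\rho_j}F_j\geq2^{-j}\}$ would cover $K$. Translating the Gaussian measure and applying Cauchy--Schwarz gives the Harnack inequality
\[
(T_\rho F(y))^2\leq T_\rho(F^2)(z)\exp\Big(\frac{\rho^2|y-z|^2}{1-\rho^2}\Big).
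\]
Thus $T_{\rho_j}(F_j^2)\geq4^{-j}e^{-d}$ on $A_j+2^{-j}\sqrt d\,B$. By Markov's inequality,
\[
\HH_d(K)\leq\sum_j2^{jd}4^je^d2^{-8jd}\leq\frac17.
\]
This contradiction proves the claim.

Separate $\mathcal F$ from the open convex set $\{f\in C(K):\min f>1\}$. The separating functional is positive, so we obtain a probability measure $\mu$ on $K$ with $\int f\,d\mu\leq1$ for all $f\in\mathcal F$. By duality, $\|T_{\rho_j}\mu\|_2\leq2^{4jd}$. Given $\rho$, take the least $j\geq1$ with $4^{-j}\leq1-\rho$. Then $\sqrt\rho\leq\rho_j$ and $4^j\leq4/(1-\rho)$, which gives the result.
\end{proof}

\begin{lemma}\label{hit}
Let $A\subseteq\R^n$ be non-empty and closed.

(a) If $k\leq c\kappa(A)$, then $\pi_k(A)\leq2^{-\kappa(A)/2}\leq1/8$.

(b) If $k\geq C\kappa(A)$, then $\pi_k(A)\geq1-e^{-ck}\geq7/8$.
\end{lemma}

\begin{proof}
For $Ck\leq d<\kappa(A)$, Lemma \ref{onescale} and (\ref{Hbasic}) give $\pi_k(A)\leq2^{Ck-d}$. This proves (a).

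For (b), by monotonicity it is enough to bound $\pi_{2k}(A)$. Let $d=8\kappa(A)$, let $\mu$ be given by Lemma \ref{energy}, and fix $\theta>0$. For $\delta<1$ close enough to $1$, the function $F=1_{A+\theta B}\,T_\delta\mu$ has $\|F\|_1\geq1/2$. Since $0\leq F\leq T_\delta\mu$,
\begin{equation}\label{Fenergy}
\int F\,T_\rho F\,d\gamma_n=\|T_{\sqrt\rho}F\|_2^2\leq\Big(\frac4{1-\rho}\Big)^d.
\end{equation}
Write $dx$ for normalized measure on $S^{k-1}$, and define
\[
N=\int F\Big(\frac{Gx+X}{\sqrt2}\Big)dx.
\]

\emph{Step 1: the second moment.} The arguments of $F$ at two points $x$ and $y$ are standard normal vectors with correlation $1-|x-y|^2/4$. A cap of chordal radius $t\leq1$ has measure at most $t^{k-1}$. So for $k\geq4d+1$, (\ref{Fenergy}) gives
\[
\E N^2\leq\iint\Big(\frac4{|x-y|}\Big)^{2d}dx\,dy\leq C^d.
\]

\emph{Step 2: the conditional mean.} Let $\alpha=2^{-1/4}$ and $F_1=T_\alpha F$, so that
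\[
\E(N\mid G)=\int T_\alpha F_1(Gx)\,dx.
\]
We have $\|F_1\|_1\geq1/2$ and $\|F_1\|_2\leq C^d$, so H\"older's inequality gives $\|F_1\|_{1/7}\geq C^{-d}$. As $\alpha^2<3/4$, (B) gives $\|T_\alpha F_1\|_{-1/7}\geq C^{-d}$. By Jensen's inequality,
\[
\E\big[\E(N\mid G)^{-1/7}\big]\leq C^d.
\]
Put $a=1/100$. By Markov's inequality, outside a set of matrices $G$ of probability at most $C^de^{-ak/7}$, we have both $\E(N\mid G)\geq e^{-ak}$ and $\E(N^2\mid G)\leq e^{ak}$. Consider the open set
\[
W_G=\big\{z:(Gx+z)/\sqrt2\in A+\theta B\text{ for some }x\in S^{k-1}\big\}.
\]
For such $G$, Cauchy--Schwarz gives $\gamma_n(W_G)\geq\PP(N>0\mid G)\geq e^{-3ak}$.

\emph{Step 3: amplification.} Fix such a $G$, and let $G'$ be a new independent $n\times k$ Gaussian matrix. Apply (N) with $U=\R^n\setminus W_G$ and $H=\{z_1\leq\sqrt{6ak}\}$, along finite sets increasing to a dense subset of $S^{k-1}\cap[0,\infty)^k$. With $g$ standard normal in $\R^k$, we get
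\[
\PP\{G'S^{k-1}\cap W_G=\emptyset\}\leq\PP\{|g_+|^2\leq6ak\}\leq e^{6ak}\Big(\frac12+\frac1{2\sqrt3}\Big)^k\leq e^{-ck}.
\]
If $G'y\in W_G$ for some $y\in S^{k-1}$, then the $n\times2k$ matrix $(G,G')$ maps a unit vector $(x,y)/\sqrt2$ into $A+\theta B$. Hence
\[
\pi_{2k}(A+\theta B)\geq1-C^de^{-ak/7}-e^{-ck}.
\]
The right side does not depend on $\theta$. Let $\theta\to0$, using that $A$ is closed and the sphere is compact. For $k\geq Cd$ this gives (b).
\end{proof}

\begin{lemma}\label{reflect}
Let $A$ be non-empty and closed, let $S$ be a Borel set with $\gamma_n(S)\geq1/2$, and let $a\in\R$ with $|a|\geq1$. Then
\[
\kappa\big((1-a)S+aA\big)\lesssim a^2\kappa(A).
\]
\end{lemma}

\begin{proof}
Let $d=8\kappa(A)$ and let $Y$ have the law $\mu$ of Lemma \ref{energy}. Given $Y$, let $(W_t)_{0\leq t\leq1}$ be a Brownian bridge from $0$ to $Y$. For $0<t<1$, the law of the path up to time $t$ has density $H_t=(T_{\sqrt t}\,\mu)(W_t/\sqrt t)$ with respect to Wiener measure. By Girsanov's theorem (see \cite{Fo,Le}), there are a standard Brownian motion $\beta$ and an adapted process $u$ such that, for $t<1$,
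\[
W_t=\beta_t+\int_0^tu_s\,ds,\qquad\ln H_t=I_t+\tfrac12V_t,
\]
where $I_t=\int_0^t\langle u_s,d\beta_s\rangle$ and $V_t=\int_0^t|u_s|^2ds$. We have $\E H_t=\|T_{\sqrt t}\,\mu\|_2^2$, and $\exp(-I_t/2-V_t/8)$ is a supermartingale. By H\"older's inequality,
\[
\E e^{V_t/12}\leq(\E H_t)^{1/3}\big(\E e^{-I_t/2-V_t/8}\big)^{2/3}\leq\Big(\frac4{1-t}\Big)^{d/3}.
\]
Let $t_j=1-16^{-j}$. For a large constant $C_1$, with probability at least $3/4$ we have $V_{t_j}<C_1dj$ for all $j\geq1$. On this event, Cauchy--Schwarz gives
\begin{equation}\label{tail}
\int_{t_j}^1|u_s|\,ds\leq\sum_{l\geq j}4^{-l}\sqrt{C_1d(l+1)}\lesssim2^{-j}\sqrt d.
\end{equation}
Define
\[
Y'=(1-a)\beta_1+aY,\qquad Y_j=\beta_1+a\int_0^{t_j}u_s1_{\{V_s<C_1dj\}}\,ds.
\]
With probability at least $1/4$, the event above occurs and $\beta_1\in S$. In that case $Y'\in(1-a)S+aA$ and $Y'=\beta_1+a\int_0^1u_s\,ds$, so $|Y'-Y_j|\lesssim|a|2^{-j}\sqrt d$ by (\ref{tail}).

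Now let $v$ be any adapted process with $\int_0^1|v_s|^2ds\leq R$, where $R$ is a constant. Put $\mathcal E=\exp(-\int_0^1\langle v_s,d\beta_s\rangle-\frac12\int_0^1|v_s|^2ds)$. Girsanov's theorem says that $\beta_1+\int_0^1v_s\,ds$ has law $\gamma_n$ under $\mathcal E\,d\PP$. Also $\E\mathcal E^{-1}\leq e^R$. Cauchy--Schwarz therefore gives
\[
\PP\Big\{\beta_1+\int_0^1v_s\,ds\in U\Big\}\leq e^{R/2}\gamma_n(U)^{1/2}.
\]
This applies to $Y_j$ with $R=a^2C_1dj$, and Lemma \ref{mass} completes the proof.
\end{proof}

The remaining lemmas concern order statistics, and we assume $n\geq3$. Let
\[
\Lambda(v)=-\ln\PP\{|X_1|>v\}\quad(v\geq0),\qquad\Psi=\Lambda^{-1},\qquad\ell_i=\ln(n/i).
\]
Thus $m_i=\Psi(\ell_i)$ and $L_i=1+\ell_i$. The derivative $\Lambda'$ is the normal hazard rate, so $\Lambda'(v)\approx1+v$ and $0<\Lambda''<1$. It follows that
\begin{equation}\label{Psi}
\Psi'(t)\approx(1+t)^{-1/2},\qquad|\Psi''(t)|\lesssim(1+t)^{-3/2},\qquad1+m_i\approx\sqrt{L_i}.
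\end{equation}
Put
\[
q(t)=\min\{|t|,t^2\},\qquad q_i(t)=\min\{L_it^2,\ t^2+\sqrt{L_i}|t|\},\qquad Q(y)=\sum_iq(y_i).
\]
Each $f\in\{Q,J_\lambda,J\}$ is monotone in the absolute values of the coordinates, and
\begin{equation}\label{quasi}
f(th)\leq t^2f(h)\quad(t\geq1),\qquad f(h+h')\leq4f(h)+4f(h').
\end{equation}
Also $J$ is continuous, and $J(h)\geq J_1(h)=|h|^2$. The function $q$ is equivalent to an even convex function, so the rearrangement inequality for convex functions of differences gives
\begin{equation}\label{sort}
|y^*-z^*|\leq|y-z|,\qquad Q(y^*-z^*)\lesssim Q(y-z).
\end{equation}

\begin{lemma}\label{calculus}
For $t,v\geq0$, $1\leq i\leq n$ and $y\in[0,\infty)^n$:

(a) $|\Psi(t)-m_i|\lesssim L_i^{-1/2}|t-\ell_i|$ and $|\Psi(t)-m_i-\Psi'(\ell_i)(t-\ell_i)|\lesssim L_i^{-1/2}(t-\ell_i)^2$;

(b) $q(\Lambda(v)-\ell_i)\approx q_i(v-m_i)$;

(c) $J(y^*-m)\lesssim J(y-m)$.
\end{lemma}

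\begin{proof}
With $s=|v-m_i|$, integrating $\Lambda'$ gives $|\Lambda(v)-\ell_i|\approx\sqrt{L_i}s+s^2$. This proves the first bound in (a). The second follows from the first when $|t-\ell_i|>1$, and otherwise from Taylor's formula and (\ref{Psi}). Considering $s\leq L_i^{-1/2}$ and $s>L_i^{-1/2}$ separately, we find
\begin{equation}\label{qq}
q(\sqrt{L_i}s+s^2)\approx q_i(s),
\end{equation}
which proves (b). From (b) we get
\[
J_\lambda(y-m)\approx\inf_{z\geq0}\big\{\lambda|y-z|^2+Q(\Lambda(z)-\ell)\big\}.
\]
Indeed, one direction is (\ref{quasi}), and for the other we choose the better of $z_i=y_i$ and $z_i=m_i$ for each $i$. Since $\ell$ is non-increasing, (c) now follows from (\ref{sort}).
\end{proof}

The variables $\Lambda(|X_i|)$ are independent standard exponentials. By R\'enyi's representation,
\[
E_i:=\Lambda(X_i^*)=\sum_{l=i}^n\frac{Z_l}l,
\]
where the $Z_l$ are independent standard exponentials. They are independent of the signs of the $X_i$ and of the ordering of the $|X_i|$. For $w\in\R^n$ write
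\[
\sigma(w)=\Big(\sum_iw_i^2/L_i\Big)^{1/2}.
\]
Let $h^w_i=w_i/(L_i\sigma(w))$, with $h^w=0$ if $w=0$. Then
\begin{equation}\label{hw}
\langle w,h^w\rangle=\sigma(w),\qquad J(h^w)\leq\sum_iL_i(h_i^w)^2\leq1.
\end{equation}

\begin{lemma}\label{noise}
(a) $\E(E_i-\ell_i)^4\lesssim i^{-2}$.

(b) With probability at least $0.9$, $1+E_i\approx L_i$ for all $i$.

(c) $\E|\langle w,X^*-m\rangle|\lesssim\sigma(w)$ for all $w\in\R^n$.
\end{lemma}

\begin{proof}
The difference $E_i-\ell_i$ equals $\sum_{l\geq i}(Z_l-1)/l$ plus a number in $[0,1/i]$. Expanding the fourth power gives (a). Kolmogorov's maximal inequality gives $\max_i|E_i-\ell_i|\leq C$ with probability at least $0.9$, and (b) follows because $E_i,\ell_i\geq0$.

Hardy's inequality gives $\E\langle a,E-\ell\rangle^2\lesssim|a|^2$ for all $a\in\R^n$. Take $a_i=w_i\Psi'(\ell_i)$. By Lemma \ref{calculus}(a) and part (a) above, the left side of (c) is at most $C\sigma(w)+C\sum_i|w_i|L_i^{-1/2}i^{-1}\lesssim\sigma(w)$.
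\end{proof}

From now on $\lambda_\nu=\exp(2^\nu-1)$ for $\nu=0,1,\dots$, so that $\lambda_0=1$ and $\ln(e\lambda_\nu)=2^\nu$.

\begin{lemma}\label{uniform}
(a) Let $S$ be a Borel set with $\gamma_n(S)\geq1/2$, and let $\lambda\geq1$. With probability at least $1-(e\lambda)^{-10}$, for every $x\in S^{k-1}$ there are $z\in\R^n$ and $s\in S$ with
\[
\lambda|(Gx)^*-z^*|^2\leq k,\qquad Q\big(\Lambda(z^*)-\Lambda(s^*)\big)\lesssim k\ln(e\lambda).
\]

(b) Let $\tau\in[0,\infty)^n$ and $N_\tau=\E|(E-\Lambda(m+\tau))_+|^2$. With probability at least $0.99$, for every $x\in S^{k-1}$,
\[
J\big(((Gx)^*-m-\tau)_+\big)\lesssim k+N_\tau.
\]
\end{lemma}

\begin{proof}
(a) The map $z\mapsto(\mathrm{sgn}(z_i)\Lambda(|z_i|))_i$ sends $\gamma_n$ to the measure in (T). By (T), (\ref{quasi}) and (\ref{sort}), for each $t>0$ there is a set $U$ with $\gamma_n(U)\geq1-2e^{-t}$ such that every $z\in U$ satisfies $Q(\Lambda(z^*)-\Lambda(s^*))\lesssim t$ for some $s\in S$.

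Let $\theta=\sqrt{k/\lambda}$ and $A=\R^n\setminus(U+\theta B)$. Then $A$ is closed and $A+\theta B$ misses $U$. Lemma \ref{onescale} gives $\pi_k(A)\leq(C\lambda)^ke^{-t}$. Take $t=C'k\ln(e\lambda)$ with $C'$ large.

(b) Write $v(y)=(y^*-m-\tau)_+$ and $\eta(y)=(\Lambda(y^*)-\Lambda(m+\tau))_+$. Convexity of $\Lambda$ gives $\eta_i(y)\geq\Lambda(m_i+v_i(y))-\ell_i$. So $q_i(v_i(y))\lesssim q(\eta_i(y))$ by Lemma \ref{calculus}(b).

Apply (a) to $S=\{s:|\eta(s)|^2\leq2N_\tau\}$ and to every $\lambda=\lambda_\nu$. The total failure probability is less than $0.01$. With $z$ and $s$ as in (a), (\ref{quasi}) gives
\[
J_{\lambda_\nu}(v(Gx))\lesssim\lambda_\nu|v(Gx)-v(z)|^2+Q(\eta(z)-\eta(s))+Q(\eta(s))\lesssim k2^\nu+N_\tau.
\]
Since $J_\lambda$ is non-decreasing in $\lambda$, the result follows.
\end{proof}

The next lemma goes in the opposite direction. We prove it by perturbing the spacings $Z_l$.

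\begin{lemma}\label{construct}
Let $w,h\in[0,\infty)^n$, with $w$ non-increasing. Then
\[
\kappa\big(\{y:\langle w,y^*\rangle\geq\langle w,m+h\rangle\}\big)\lesssim1+J(h).
\]
\end{lemma}

\begin{proof}
Let $v=K(h+h^w)$, where $K\geq1$ is a universal constant to be chosen at the end. The other constants in this proof do not depend on $K$. Put $d=1+J(v)$, so that $d\lesssim K^2(1+J(h))$. Define
\[
a_l=\sqrt{L_l}\,v_l+v_l^2,\qquad
\zeta_l=\begin{cases}a_lZ_l&\text{if }a_l\leq1/2,\\a_l&\text{if }a_l>1/2.\end{cases}
\]
For $I\subseteq\{1,\dots,n\}$, let $Y^I$ be the vector with the same signs and the same ordering of absolute values as $X$, and with
\[
(Y^I)_i^*=\Psi\Big(E_i+\sum_{l\geq i,\ l\in I}\frac{\zeta_l}l\Big).
\]
Let $Y=Y^{\{1,\dots,n\}}$ and $Y_j=Y^{I_j}$, where $I_j=\{l:q_l(v_l)\leq16^jv_l^2\}$. By the definition of $J$,
\begin{equation}\label{split}
\sum_{l\in I_j}q_l(v_l)+16^j\sum_{l\notin I_j}v_l^2=J_{16^j}(v)\lesssim dj.
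\end{equation}
We check the three hypotheses of Lemma \ref{mass}.

\emph{The law of $Y_j$.} The density of $Z_l+\zeta_l$ with respect to the standard exponential law has second moment $(1-a_l^2)^{-1}$ if $a_l\leq1/2$, and $e^{a_l}$ otherwise. Both are at most $e^{2q(a_l)}$. By independence, Cauchy--Schwarz, (\ref{qq}) and (\ref{split}),
\[
\PP\{Y_j\in U\}\leq\exp\Big(\sum_{l\in I_j}q(a_l)\Big)\gamma_n(U)^{1/2}\leq e^{Cdj}\gamma_n(U)^{1/2}.
\]

\emph{The distance from $Y$ to $Y_j$.} If $l\notin I_j$ then $v_l\leq\sqrt{L_l}$, so $\E\zeta_l^2\leq2a_l^2\leq8L_lv_l^2$. By (\ref{split}) and Markov's inequality, with probability at least $0.9$,
\[
\sum_{j\geq1}4^j\sum_{l\notin I_j}\zeta_l^2/L_l\lesssim d.
\]
Assume this event and the event of Lemma \ref{noise}(b). Since $L_l\leq L_i$ for $l\geq i$, (\ref{Psi}) and Hardy's inequality give
\[
|Y-Y_j|^2\lesssim\sum_i\Big(\sum_{l\geq i,\ l\notin I_j}\frac{\zeta_l}{l\sqrt{L_l}}\Big)^2\lesssim4^{-j}d.
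\]

\emph{The position of $Y$.} The function $g_i(t)=t/\sqrt{L_i+t}$ is increasing and concave, and $g_i(0)=0$. Also $g_i\gtrsim g_l$ for $i\leq l<2i$. On the event of Lemma \ref{noise}(b), with all indices at most $n$,
\[
Y_i^*-X_i^*\gtrsim g_i\Big(\frac1{2i}\sum_{i\leq l<2i}\zeta_l\Big)\gtrsim\frac1i\sum_{i\leq l<2i}g_l(\zeta_l).
\]
Since $w$ is non-increasing, $\sum_{l/2<i\leq l}w_i/i\geq w_l/2$. Moreover,
\[
g_l(\zeta_l)\geq\min\{Z_l,1\}\,g_l(a_l)\geq\min\{Z_l,1\}\,v_l.
\]
Therefore
\[
\langle w,Y^*-X^*\rangle\gtrsim\sum_lw_lv_l\min\{Z_l,1\}.
\]
By Markov's inequality, with probability at least $0.9$ the indices with $Z_l<0.05$ carry at most half of $\sum w_lv_l$. The last display is then at least $c\langle w,v\rangle$. By Lemma \ref{noise}(c), with probability at least $0.9$ we have $\langle w,X^*-m\rangle\geq-C\sigma(w)$.

All four events hold with probability at least $0.6$, and then
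\[
\langle w,Y^*-m\rangle\geq cK\big(\langle w,h\rangle+\sigma(w)\big)-C\sigma(w)\geq\langle w,h\rangle,
\]
provided $K$ is large enough. Lemma \ref{mass}, with $Cd$ in place of $d$, completes the proof.
\end{proof}

With $\tau=0$, Lemma \ref{uniform}(b) has an error $N_0\lesssim\ln n$. The last lemma removes this error for functionals of Lorentz type.

\begin{lemma}\label{modular}
Let $\omega\in[0,\infty)^n$ be non-increasing, and let $\phi:[0,\infty)\to[0,\infty)$ be convex with $\phi(0)=0$. Put
\[
\Gamma(d)=\max\Big\{\sum_i\omega_i[\phi(m_i+h_i)-\phi(m_i)]:h\geq0,\ J(h)\leq d\Big\}.
\]
For every $k\geq1$, with probability at least $3/4$,
\[
\sup_{x\in S^{k-1}}\sum_i\omega_i\big[\phi((Gx)_i^*)-\phi(m_i)\big]\leq\Gamma(Ck).
\]
\end{lemma}

\begin{proof}
By convexity and (\ref{quasi}),
\begin{equation}\label{Ggrow}
\Gamma(t^2d)\geq t\,\Gamma(d)\qquad(t\geq1).
\end{equation}
So a bound of the form $C\Gamma(Ck)$ is enough. Extend $\phi$ by $0$ to the negative axis, let $\phi'$ be its right derivative, and put $w_i=\omega_i\phi'(m_i)$. Then $w$ is non-negative and non-increasing, and
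\begin{equation}\label{Glin}
\langle w,h\rangle\leq\Gamma(J(h))\qquad(h\geq0).
\end{equation}
Let $j_0$ be a large universal integer. Set $\tau_i=i^{-1/3}L_i^{-1/2}$ for $i\geq2^{j_0}$, and $\tau_i=0$ otherwise. For $y\in\R^n$, let $u_i=u_i(y)$ be the point of $[-\tau_i,\tau_i]$ nearest to $y_i^*-m_i$, and let $v_i=v_i(y)=(y_i^*-m_i-\tau_i)_+$. Then $y_i^*\leq m_i+u_i+v_i$, so convexity gives
\[
\phi(y_i^*)-\phi(m_i)\leq u_i\,\phi'(m_i+2u_i)+\tfrac12\big[\phi(m_i+2v_i)-\phi(m_i)\big].
\]
Summing with weights $\omega_i$, we get
\begin{equation}\label{three}
\sum_i\omega_i[\phi(y_i^*)-\phi(m_i)]\leq R+\Gamma\big(4J(v(y))\big)+\langle w,u(y)\rangle,
\end{equation}
where $R=\sum_i\omega_i\tau_i[\phi'(m_i+2\tau_i)-\phi'(m_i-2\tau_i)]$.

\emph{The first term.} Consider the indices $i\leq n$ in a block $2^j\leq i<2^{j+1}$ with $j\geq j_0$. By (\ref{Psi}), $m_i-m_{i+1}\approx i^{-1}L_i^{-1/2}$. So the intervals $(m_i-2\tau_i,m_i+2\tau_i]$ from this block cover each point at most $C2^{2j/3}$ times. If $j_0$ is large, they all lie to the left of $m_{2^{j-1}}$. Integrating against the measure $d\phi'$, we see that the block contributes at most
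\[
C2^{j/3}L_{2^j}^{-1/2}w_{2^{j-1}}\lesssim2^{-j/6}\sigma(w)
\]
to $R$. For the last step, keep only the indices $2^{j-2}<i\leq2^{j-1}$ in $\sigma(w)$. Summing over $j$ and using (\ref{hw}) and (\ref{Glin}) gives $R\lesssim\sigma(w)\leq\Gamma(1)$.

\emph{The second term.} For $i\geq2^{j_0}$ we have $\Lambda(m_i+\tau_i)-\ell_i\gtrsim i^{-1/3}$. By Lemma \ref{noise}(a),
\[
N_\tau\lesssim1+\sum_ii^{2/3}\,\E(E_i-\ell_i)^4\lesssim1.
\]
So by Lemma \ref{uniform}(b), with probability at least $0.99$, $J(v(Gx))\lesssim k$ for all $x\in S^{k-1}$.

\emph{The third term.} Let $w^\nu$ be the restriction of $w$ to $\{i:\lambda_\nu\leq L_i<\lambda_{\nu+1}\}$. Put $\sigma_\nu=\sigma(w^\nu)$ and $f_\nu(y)=\langle w^\nu,u(y)\rangle$.

When $\tau_i>0$, the difference between $u_i(X)$ and $X_i^*-m_i$ is at most $(X_i^*-m_i)^2/\tau_i$ in absolute value. By Lemmas \ref{calculus}(a) and \ref{noise}(a), its mean absolute value is at most $CL_i^{-1/2}i^{-2/3}$. The same bound holds for the boundedly many $i$ with $\tau_i=0$. Lemma \ref{noise}(c) and Cauchy--Schwarz now give $\E|f_\nu(X)|\lesssim\sigma_\nu$. Hence $S_\nu=\{f_\nu\leq C\sigma_\nu\}$ has Gaussian measure at least $1/2$.

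On $[m_i-\tau_i,m_i+\tau_i]\cap[0,\infty)$ we have $\Lambda'\gtrsim\sqrt{L_i}$. Together with $\tau_i\leq L_i^{-1/2}$, this gives
\[
|u_i(z)-u_i(s)|\lesssim L_i^{-1/2}\min\big\{1,|\Lambda(z_i^*)-\Lambda(s_i^*)|\big\}.
\]
By Cauchy--Schwarz, for all $y,z,s\in\R^n$,
\[
f_\nu(y)-f_\nu(s)\lesssim\sigma_\nu\Big(\sqrt{\lambda_{\nu+1}}\,|y^*-z^*|+Q\big(\Lambda(z^*)-\Lambda(s^*)\big)^{1/2}\Big).
\]
Apply Lemma \ref{uniform}(a) to each pair $(S_\nu,\lambda_{\nu+1})$. With probability at least $0.99$, for all $x\in S^{k-1}$,
\[
\langle w,u(Gx)\rangle\lesssim\sum_\nu\sqrt{k2^\nu}\,\sigma_\nu=\langle w,h\rangle,\qquad\text{where }h=\sum_\nu\sqrt{k2^\nu}\,h^{w^\nu}.
\]
The summands of $h$ have disjoint supports, so (\ref{hw}) gives
\[
J_\lambda(h)\leq k\sum_\nu2^\nu\min\{1,\lambda/\lambda_\nu\}\lesssim k\ln(e\lambda).
\]
Thus $\langle w,h\rangle\leq\Gamma(Ck)$ by (\ref{Glin}), and all three terms in (\ref{three}) are bounded as required.
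\end{proof}

\section{Statement and proof of the main result}

By an Orlicz--Lorentz norm we mean a norm of the form
\[
\|y\|=\inf\Big\{t>0:\sum_i\omega_i\,\phi(y_i^*/t)\leq1\Big\},
\]
where $\omega$ and $\phi$ are as in Lemma \ref{modular} and neither vanishes identically. The choice $\phi(t)=t^p$ gives $|\cdot|_{\omega,p}$.

\begin{theorem}\label{main}
Let $\|\cdot\|$ be a norm on $\R^n$, let $\eps>0$, and put $A_\eps=\{y:\|y\|\geq(1+\eps)M\}$. All constants below are universal.

\textbf{Case I:} For an arbitrary norm,
\[
k(\eps)\approx\kappa(A_\eps).
\]
If $k\leq c\,k(\eps)$, then (\ref{event}) holds with probability at least $1-2e^{-ck(\eps)}$. If $k\geq Ck(\eps)$, then with probability at least $1-e^{-ck}$ the upper inequality in (\ref{event}) fails for some $x$. Moreover, $k(t\eps)\lesssim t^2k(\eps)$ for all $t\geq1$, and with $I=-\ln\gamma_n(A_\eps)$,
\begin{equation}\label{sandwich}
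\frac{I}{\ln\big(e+I\,(\eps M/b)^{-2}\big)}\lesssim k(\eps)\lesssim I.
\end{equation}

\textbf{Case II:} If $n\geq3$ and the norm is $1$-symmetric, then
\[
k(\eps)+\ln n\approx D(\eps)+\ln n.
\]

\textbf{Case III:} If $n\geq3$ and the norm is an Orlicz--Lorentz norm, then
\[
k(\eps)\approx1+D(\eps).
\]
\end{theorem}

\begin{proof}
\textbf{Case I:} Let $A^-=\{y:\|y\|\leq(1-\eps)M\}$. The event (\ref{event}) says that $GS^{k-1}$ misses both $A_\eps$ and $A^-$. If $A^-$ is empty it can be ignored. Otherwise put $S=\{y:\|y\|\geq M\}$. The triangle inequality gives $2S-A^-\subseteq A_\eps$, so Lemma \ref{reflect} with $a=-1$ gives
\[
\kappa(A_\eps)\lesssim\kappa(A^-).
\]
Now apply Lemma \ref{hit}(a) to both sets, and Lemma \ref{hit}(b) to $A_\eps$. This gives $k(\eps)\approx\kappa(A_\eps)$ and the two probability bounds.

With $S=\{y:\|y\|\leq M\}$ and $t\geq1$, we have $(1-t)S+tA_\eps\subseteq A_{t\eps}$. Lemma \ref{reflect} then gives $k(t\eps)\lesssim t^2k(\eps)$.

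Since $I\geq\ln2$, (\ref{Hbasic}) gives $\kappa(A_\eps)\leq I/\ln2$. This is the upper bound in (\ref{sandwich}). For the lower bound let $\theta=\eps M/b$, so that $A_{2\eps}+\theta B\subseteq A_\eps$. If $1\leq k\leq cI/\ln(e+I/\theta^2)$, then Lemma \ref{onescale} gives $\pi_k(A_{2\eps})\leq e^{-I/2}<7/8$. By Lemma \ref{hit}(b), every such $k$ satisfies $k\lesssim\kappa(A_{2\eps})\lesssim k(\eps)$. If there is no such $k$, the bound follows from $k(\eps)\geq1$.

\medskip

\noindent\textbf{Cases II and III:} Let $N=\ln n$ in Case II and $N=1$ in Case III. Define
\[
\Delta(d)=\max\big\{\|m+h\|-\|m\|:h\geq0,\ J(h)\leq d\big\}.
\]
As in (\ref{Ggrow}), $\Delta(t^2d)\geq t\Delta(d)$ for $t\geq1$. So constant factors in front of $\Delta$ can be moved into its argument.

We also have $M\approx\|m\|$. Indeed, with probability greater than $1/2$, $X_i^*\approx\sqrt{\ell_i}\approx m_i$ for all $i\leq(n+1)/2$ (see \cite[Lemma 4]{F1}). These coordinates determine the norm of a non-negative non-increasing vector to within a factor of $2$.

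We first show that for every $k\geq1$,
\begin{equation}\label{U}
\PP\Big\{\sup_{x\in S^{k-1}}\|Gx\|\leq\|m\|+\Delta\big(C(k+N)\big)\Big\}\geq\frac34.
\end{equation}
In Case II this follows from Lemma \ref{uniform}(b) with $\tau=0$, because $N_0\lesssim\sum1/i\lesssim\ln n$ and $\|y\|\leq\|m+(y^*-m)_+\|$.

In Case III let $R=\|m\|+\Delta(Ck)$, with $C$ as in Lemma \ref{modular}. For $h\geq0$ with $J(h)\leq Ck$ we have $\|m+h\|\leq R$, and therefore
\[
\sum_i\omega_i\,\phi\big((m_i+h_i)/R\big)\leq\sum_i\omega_i\,\phi\big((m+h)_i^*/R\big)\leq1.
\]
Lemma \ref{modular}, applied to $\phi(\cdot/R)$, gives (\ref{U}).

Next we show that for $d\geq1$,
\begin{equation}\label{Lo}
\kappa\big(\{y:\|y\|\geq\|m\|+\Delta(d)\}\big)\lesssim d.
\end{equation}
Let $h$ attain $\Delta(d)$ and put $h'=(m+h)^*-m$. Then $h'\geq0$, and $J(h')\lesssim d$ by Lemma \ref{calculus}(c). Let $w$ be a norming functional for $m+h'$ with dual norm $1$. By symmetry we may take $w=w^*$. Then $\|y\|\geq\langle w,y^*\rangle$ for all $y$, so (\ref{Lo}) follows from Lemma \ref{construct}.

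Now let $w=w^*$ be a norming functional for $m$ instead. By (\ref{hw}), $\sigma(w)\leq\Delta(1)$. By Lemma \ref{noise}(c), $\|X\|\geq\|m\|-C\sigma(w)$ with probability at least $0.9$. Together with (\ref{U}) for $k=1$, this gives
\begin{equation}\label{centre}
\big|M-\|m\|\big|\leq\Delta(CN).
\end{equation}

It remains to combine these estimates. Let $d=D(\eps)+N$. Then $\Delta(d)\geq\eps\|m\|\gtrsim\eps M$, so (\ref{centre}) gives $(1+\eps)M\leq\|m\|+\Delta(Cd)$. By Case I and (\ref{Lo}),
\[
k(\eps)\approx\kappa(A_\eps)\lesssim D(\eps)+N.
\]
Conversely, let $k=\lceil C\kappa(A_\eps)\rceil$. By Lemma \ref{hit}(b), the event in (\ref{U}) intersects the event that $GS^{k-1}$ meets $A_\eps$. Hence
\[
(1+\eps)M\leq\|m\|+\Delta\big(C(k+N)\big).
\]
Using (\ref{centre}) and $M\approx\|m\|$, we get $\eps\|m\|\leq\Delta(C'(k+N))$. This means that $D(\eps)\lesssim k(\eps)+N$.
\end{proof}

\section{Closed formulas and sharpness}

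We now evaluate Case III for $|y|_{r,p}=(\sum i^{-r}(y_i^*)^p)^{1/p}$. In this section $L=L_1=\ln(en)$, and constants may depend on $r$ and $p$.

\begin{corollary}\label{power}
Let $n\geq3$, $0\leq r<\infty$, $1\leq p<\infty$ and $0<\eps<1$. For the norm $|\cdot|_{r,p}$ we have $k(\eps)\approx1+k_0$, with constants depending only on $r$ and $p$, where $k_0$ is given by
\[
\begin{array}{lll}
\text{(a)}&\min\{\eps^2n,\ (\eps n^{1-r})^{2/p}\}&\text{if }r<1/2,\ p\neq2-2r,\\[4pt]
\text{(b)}&\min\{\eps^2n,\ \eps^{2/p}nL^{1-2/p}\}&\text{if }r<1/2,\ p=2-2r,\\[4pt]
\text{(c)}&\eps^2n\big/\big[(\ln L)^2+\ln(1+\eps^2n)\big]&\text{if }r=1/2,\ p=1,\\[4pt]
\text{(d)}&\min\{\eps^2n/(L^{p-1}\ln L),\ (\eps^2n)^{1/p}\}&\text{if }r=1/2,\ p>1,\\[4pt]
\text{(e)}&L\delta/\ln(e/\delta)\text{ for }\delta\leq1,\quad L\delta^{2/p}\text{ for }\delta\geq1&\text{if }r>1/2.
\end{array}
\]
In (e), $\delta=\eps n^{1-r}L^{-p/2}$ if $r<1$, $\delta=\eps L$ if $r=1$, and $\delta=\eps$ if $r>1$.
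\end{corollary}

\begin{proof}
We have $D(\eps)\leq J(m)\lesssim n$, so we may assume that $n$ is large. Let $\Gamma$ be as in Lemma \ref{modular}, with $\omega_i=i^{-r}$ and $\phi(t)=t^p$. By Case III, Lemma \ref{calculus}(c) and (\ref{Ggrow}),
\begin{equation}\label{invert}
k(\eps)\approx\inf\big\{d\geq1:\Gamma(d)\geq c\,\eps\,|m|_{r,p}^p\big\},
\end{equation}
and the infimum is at most $n$ if $c$ is small. The quantity $|m|_{r,p}^p$ has order $n^{1-r}$ for $r<1$, order $L^{1+p/2}$ for $r=1$, and order $L^{p/2}$ for $r>1$. So the corollary follows from (\ref{invert}) once we show that, for $1\leq d\leq n$, $\Gamma(d)$ has the following order:
\[
\begin{array}{ll}
\text{(a)}\ \ n^{1/2-r}\sqrt d+d^{p/2},&\text{(b)}\ \ n^{1/2-r}\sqrt d+L^{1-p/2}d^{p/2},\\[4pt]
\text{(c)}\ \ \sqrt d\,\big(\ln L+\sqrt{\ln d}\big),&\text{(d)}\ \ \sqrt{dL^{p-1}\ln L}+d^{p/2},\\[4pt]
\text{(e)}\ \ d(L+d)^{p/2-1}\ln(e+L/d).&
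\end{array}
\]
We use $(m_i+t)^p-m_i^p\approx m_i^{p-1}t+t^p$ for $t\geq0$. We also use $m_i\lesssim\sqrt{L_i}$, which can be reversed for $i\leq n/2$.

\emph{Upper bounds.} Let $h\geq0$ with $J(h)\leq d$. Then $|h|^2\leq d$, so
\[
\Gamma(d)\lesssim\sqrt d\,\Big(\sum_ii^{-2r}L_i^{p-1}\Big)^{1/2}+b^pd^{p/2}.
\]
By H\"older's inequality (see \cite[Lemma 6]{F1}), $b^p$ has order $1$, $L^{1-p/2}$ or $n^{1-r-p/2}$, according as $p$ is greater than, equal to or less than $2-2r$. Since $d\leq n$, this gives the upper bound in (a) and (b). It also gives it in (e) when $d\geq L$.

For (e) with $d<L$, take $\lambda=L/d$ and $s=d\ln(e\lambda)$, so that $J_\lambda(h)\leq s$. Split the indices according to which of the three terms attains the minimum in $J_\lambda$. This gives
\[
\sum_ii^{-r}h_i\lesssim\sqrt{s/\lambda}+\sqrt s\,\Big(\sum_i\frac{i^{-2r}}{L_i}\Big)^{1/2}+s\max_i\frac{i^{-r}}{\sqrt{L_i}}\lesssim\frac s{\sqrt L}.
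\]
Here $m_i+h_i\lesssim\sqrt L$ for all $i$, so $\Gamma(d)\lesssim L^{p/2-1}s$.

For (c) and (d), take $\lambda=L$ and $s=d\ln(eL)$, so that $\sum q_i(h_i)\leq s$. Let $\Sigma=\sum_ii^{-1}L_i^{p-2}$. This has order $\ln L$ for $p=1$, and order $L^{p-1}$ for $p>1$. The indices with $h_i\leq L_i^{-1/2}$ have $q_i(h_i)=L_ih_i^2$, so by Cauchy--Schwarz they contribute at most $C\sqrt{s\Sigma}$.

Every other index has $q_i(h_i)\geq1$, so there are at most $s$ of them. Since $|h|^2\leq d$, they contribute at most $C\sqrt{dL^{p-1}\ln(es)}+Cd^{p/2}$. Finally, $\ln(es)\lesssim\ln L+\ln d$, and for $p>1$ we have $L^{p-1}\ln d\lesssim L^{p-1}\ln L+d^{p-1}$. This gives the upper bounds in (c) and (d).

\emph{Lower bounds.} By (\ref{Ggrow}), it is enough to test $\Gamma$ on vectors with $J(h)\lesssim d$. Coordinates that are not mentioned are zero.

\begin{itemize}
\item In (a) and (b), take $h_i=\sqrt{d/n}$ for $i\leq n/2$. This gives $n^{1/2-r}\sqrt d$.

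\item For $d\geq L$, take $h_1=\sqrt d$. This gives $d^{p/2}$. For $d<L$, the term $d^{p/2}$ in (a) and (d) is dominated by the other term.

\item In (e) with $d<L$, take $h_1=t=dL^{-1/2}\ln(eL/d)$, which is at most $\sqrt L$. Then $J_\lambda(h)\leq\min\{\lambda t^2,2t\sqrt L\}$, so
\[
J(h)\leq\frac{2t\sqrt L}{\ln(2e\sqrt L/t)}\lesssim d.
\]
This gives $L^{(p-1)/2}t$, as required.

\item For $p=2-2r$ and $d\geq L^4$, take $h_i=\sqrt{d/(i\ln d)}$ for $i\leq\sqrt d$. These coordinates satisfy $h_i^2\geq L$, so $J(h)\leq2|h|^2\lesssim d$. This gives $d^{p/2}(\ln d)^{1-p/2}$. It supplies the second term of (c), which matters only when $d\geq L^4$. It also supplies the second term of (b), which matters only when $d\geq\sqrt n$.

\item For $r=1/2$, take $h_i=\sqrt{d\ln L/\Sigma}\;i^{-1/2}L_i^{(p-3)/2}$ for those $i$ with $L_i\geq\sqrt L$. These indices carry a fixed proportion of $\Sigma$, and
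\[
J_\lambda(h)\leq d\ln L\cdot\min\{1,\lambda/\sqrt L\}\lesssim d\ln(e\lambda).
\]
This gives $\sqrt{d\,\Sigma\ln L}$, the first term of (c) and of (d).
\end{itemize}
These choices account for every term in (a)--(e).
\end{proof}

\begin{remark}
The expressions in (a) and (b) agree with the lower bounds in \cite[Corollary 2]{F2}. Those bounds are therefore sharp, and the logarithmic factor on the line $p=2-2r$ belongs to the space, as \cite{F1} suggested. In (c), the denominator replaces the $L$ of \cite{F2}. In (d), $L^{p-1}\ln L$ replaces $L^p$. In (e) with $r\leq1$ and $\delta\leq1$, $\delta/\ln(e/\delta)$ replaces $\delta^2$. For $r>1$ we obtain the same order as for the cube, so the lower bound from \cite[Theorem 3]{F2} is sharp for these norms as $\eps\to0$.
\end{remark}

\begin{remark}
Theorem \ref{main} compares $\|Gx\|$ with $|x|$. One can instead compare $\|y\|$ with $M'|y|$, for a given $M'>0$, on a uniformly distributed subspace of dimension $k\leq n$. Lemma \ref{hit} also gives the threshold for this problem, up to universal constants: apply it to the closed cone
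\[
\big\{y:\big|\,\|y\|-M'|y|\,\big|\geq\eps M'|y|\big\}.
\]
The one-sided description in Case I and the formulas involving $D(\eps)$ are asserted only for the Gaussian formulation.
\end{remark}

\end{document}
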